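\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\p}[1]{\boldsymbol{#1}}
\DeclareMathOperator{\conv}{conv}

\title{Quantizing with a Random Arc:\\ A Short Proof of the vqSGD Tradeoff}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gandikota, Kane, Maity and Mazumdar proved that an unbiased estimate of a unit
vector in $\R^d$, whose norm never exceeds $R$, costs $\Theta(d/R^2)$ bits, up to
an additive $O(\log d)$. We give a short proof of this theorem. The new part is
the upper bound. We write the coordinate indices around a circle, with
multiplicities, and transmit a random arc with random signs. The analysis uses
only linearity of expectation and the number of ternary strings of a given
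length. For every $R\ge\sqrt2$ it gives an explicit set of at most
$2d\cdot 3^{4d/R^2}$ points and a linear-time quantizer. A standard computation
with random signs, which we include, shows that $e^{d/(2R^2)}$ points are
necessary.
\end{abstract}

\section{Introduction}

A worker in distributed stochastic gradient descent (SGD) does not have to report
its gradient exactly. The usual convergence guarantees survive if it reports a
random vector with the right mean and a bounded norm. A looser norm bound slows
convergence but permits shorter messages, and one would like to know the rate of
exchange.

In their paper on vqSGD, Gandikota, Kane, Maity and Mazumdar \cite{vqsgd} express
this as a question about polytopes: how many points of norm at most $R$ are needed
for their convex hull to contain the unit ball of $\R^d$? Their main result has two
halves. At least $\exp(\alpha d/R^2)$ points are needed, for an absolute constant
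$\alpha>0$ \cite[Theorem~5]{vqsgd}. For $5\le R\le 6\sqrt d$, some set of
$\exp(O(d/R^2+\log d))$ points suffices \cite[Theorem~7]{vqsgd}.

\paragraph{Our Contribution:}
We prove both halves from first principles, with better constants and for a wider
range of $R$. The simplification that we claim lies in the upper bound. Our lower
bound is a textbook argument, included to make the proof complete.

The earlier proofs of the upper bound known to us first build a point set. They
bound its size with a covering or lattice point estimate, and then certify its
convex hull with the separating hyperplane theorem. We instead write down the
estimator, in closed form. Coordinate $i$ of the input $\p v$ receives about
$1+dv_i^2$ consecutive places on a circle, and the message is a random arc of that
circle. The term $dv_i^2$ makes large coordinates appear often enough for the
estimate to be unbiased. The term $1$ ensures that no index is skipped, so each
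place after the first costs one ternary symbol. Table~\ref{tab} compares the proofs.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|p{4.9cm}|}
\hline
Method & Number of points & Range of $R$ & What the proof uses\\
\hline
Gaussian points \cite{vqsgd} & $d^2e^{20d/R^2}$ & $[5,6\sqrt d]$ &
separation theorem, size of a net, Gaussian and $\chi^2$ tails\\
\hline
Blocks (Sec.~\ref{sec:rel}) & $O(d)\,e^{O(d/R^2)}$ & $R\ge$ const. &
separation theorem, size of a net or lattice ball, reduction to blocks\\
\hline
Random arc (Theorem~\ref{thm:ub}) & $2d\cdot3^{4d/R^2}$ & $R\ge\sqrt2$ &
linearity of expectation, counting strings\\
\hline
\end{tabular}
\caption{Three proofs of the upper bound.}
\label{tab}
\end{table}

The proof is also an algorithm that runs in $O(d)$ arithmetic operations and needs
no shared randomness. It therefore gives an explicit and efficient scheme without
the extra factor of $\log d$ discussed in the conclusion of \cite{vqsgd}.

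\paragraph{Organization:}
Sec.~\ref{sec:rel} reviews earlier proofs and the ideas we borrow, and
Sec.~\ref{sec:prelim} fixes the model. Sec.~\ref{sec:quant} defines the quantizer
and computes its mean and norm. Sec.~\ref{sec:bounds} proves the two bounds.

\section{Related Work}\label{sec:rel}

{\bf Polytopes \& Sphere Coverings:}
The geometric question predates its use in optimization. The order of the tradeoff
goes back to B\'ar\'any and F\"uredi \cite{bf}, Carl and Pajor \cite{cp} and Gluskin
\cite{gluskin}. The closest earlier work is that of Kochol \cite{kochol}, who gave
an explicit point set of optimal order. Thus neither the tradeoff nor the existence
of an explicit set is new here.

The simplest earlier proof of the upper bound that we know is the block method
behind Kochol's construction; see \cite{hhjl} for recent variants. It has three
steps. First, one solves the case of constant $R$ in dimension $m$ with $e^{O(m)}$
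points, using a net or normalized lattice points, counted by volume. Second, one
splits the $d$ coordinates into about $R^2$ blocks, places a scaled copy of that
solution in each, and matches every direction with a point in its heaviest block.
Third, the separation theorem turns this statement about directions into one about
the convex hull. The third step can be traded for norm-weighted sampling of a block
followed by randomized rounding, but the two levels and the lattice point count
remain. The proof below has no base case, no reduction to it, and no duality.

{\bf Gradient Quantizers:}
For constant variance, efficient unbiased schemes with $O(d)$ bits appear in
\cite{qsgd,dme,mt,ascr}. At lower rates, Chen, Kairouz and \"Ozg\"ur \cite{cko} reach
the optimal order using Kashin's representation and shared randomness. Zhu, Ghosh
and Mazumdar \cite{zgm} give an efficient unbiased scheme within a logarithmic
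factor of the optimum.

{\bf Borrowed Ideas:}
Dominating a probability vector by integer multiples of $1/d$ is a known way to
cover a ball by boxes; see Edmunds and Netrusov \cite[Lemmas~2.2 and~2.3]{en}.
Splitting an index of weight $q_i$ into $1+\lfloor dq_i\rfloor$ copies is the
flattening device of Diakonikolas and Kane \cite{dk} in distribution testing.
Sampling from a weighted list with one random starting point recalls Madow's
systematic sampling \cite{madow}, and our reweighting is that of Horvitz and Thompson
\cite{ht}. Biased random bits are standard in quantization \cite{dme}, and unary
codes for magnitudes are used in \cite{ascr}. We have not seen these ideas combined
as they are here, where one arc of the flattened list is sent and is decoded by
taking square roots of counts. The lower bound is Hoeffding's exponential moment
computation \cite{hoeffding}.

\section{Preliminaries}\label{sec:prelim}

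We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, and $B_d(r)$ for
the closed ball of radius $r$ about the origin of $\R^d$.

As in \cite{vqsgd}, a quantizer maps an input $\p v$ to a random point $\hat{\p v}$
of a finite set $C\subset\R^d$ that does not depend on $\p v$. Naming that point takes
$\lceil\log_2|C|\rceil$ bits. We require $\E\hat{\p v}=\p v$ and
$\|\hat{\p v}\|\le R$ almost surely, for every unit vector $\p v$. Once unused points
are discarded, such a set satisfies
\begin{equation}\label{cond}
B_d(1)\subseteq\conv(C)\subseteq B_d(R),
\end{equation}
since $\conv(C)$ contains the unit sphere. Conversely, under \eqref{cond} every
$\p v\in B_d(1)$ is the mean of a distribution on $C$. So the problem is to find the
least size of a set satisfying Condition~\eqref{cond}.

\section{Quantization Scheme}\label{sec:quant}

Fix an arc length $\ell\in[2d]$. A vector $\p v\in B_d(1)$ is quantized as follows.

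\begin{enumerate}
\item \emph{The circle.} The positive integers $n_i=\lfloor dv_i^2\rfloor+1$,
$i\in[d]$, have sum at most $2d$. Increase $n_d$ so that the sum is exactly $2d$.
Around a circle with $2d$ places, write $n_1$ copies of the index $1$, then $n_2$
copies of the index $2$, and so on.

\item \emph{The arc.} Read $\ell$ consecutive places, starting from a uniformly
random one. Let $X_i$ be the number of copies of $i$ that are read.

\item \emph{The signs.} Given the arc, draw $\sigma_i\in\{-1,1\}$ with mean
$v_i\sqrt{dX_i}/n_i$. This number lies in $[-1,1]$, because $dv_i^2\le n_i$ and
$X_i\le n_i$. Output the vector $\hat{\p v}$ with coordinates
\begin{equation}\label{out}
\hat v_i=\frac{2}{\ell}\,\sigma_i\sqrt{dX_i}.
\end{equation}
\end{enumerate}

\begin{lemma}\label{lem}
The output satisfies $\E\hat{\p v}=\p v$ and $\|\hat{\p v}\|^2=4d/\ell$.
\end{lemma}

\begin{proof}
Each place is read with probability $\ell/(2d)$, so $\E X_i=\ell n_i/(2d)$.
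Averaging over the sign and then over the arc gives
\[
\E\hat v_i=\frac{2d\,v_i}{\ell\, n_i}\,\E X_i=v_i .
\]
Since $\sum_iX_i=\ell$, we have
$\|\hat{\p v}\|^2=(4d/\ell^2)\sum_iX_i=4d/\ell$.
\end{proof}

\section{Lower Bound and Construction of the Point Set}\label{sec:bounds}

We first show how large $C$ has to be. We then count the outputs of the quantizer
and find that they match this size.

\begin{theorem}\label{thm:lb}
Every finite set $C\subset\R^d$ satisfying Condition~\eqref{cond} has
$|C|\ge e^{d/(2R^2)}$.
\end{theorem}

\begin{proof}
Let $\p s$ be uniform on $\{-1,1\}^d$ and put $\lambda=\sqrt d/R^2$. The unit vector
$\p s/\sqrt d$ is a convex combination of points of $C$, and its inner product with
$\p s$ is $\sqrt d$. So for each $\p s$, some $\p c\in C$ has
$\langle\p s,\p c\rangle\ge\sqrt d$. Using $\cosh t\le e^{t^2/2}$, which follows by
comparing power series, we obtain
\[
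e^{d/R^2}
\le\E\sum_{\p c\in C}e^{\lambda\langle\p s,\p c\rangle}
=\sum_{\p c\in C}\prod_{i=1}^d\cosh(\lambda c_i)
\le|C|\,e^{\lambda^2R^2/2}
=|C|\,e^{d/(2R^2)}.\qedhere
\]
\end{proof}

\subsection{Arc point set}

Let $C_\ell$ be the set of all possible outputs \eqref{out}, as $\p v$ ranges over
$B_d(1)$.

\begin{theorem}\label{thm:ub}
Let $d\ge1$, $R\ge\sqrt2$ and $\ell=\lceil4d/R^2\rceil$. Then $C_\ell$ satisfies
Condition~\eqref{cond}, and
\[
|C_\ell|\le2d\cdot3^{\ell-1}\le2d\cdot3^{4d/R^2}.
\]
\end{theorem}

\begin{proof}
We have $\ell\in[2d]$ and $4d/\ell\le R^2$, so Lemma~\ref{lem} gives
Condition~\eqref{cond}.

List the $\ell$ indices on the arc in order, writing each index $i$ as the pair
$(i,\sigma_i)$. The list determines every $X_i$, and also $\sigma_i$ whenever
$X_i>0$. By \eqref{out} it determines the output, with no reference to $\p v$ or the
$n_i$. There are $2d$ choices for the first pair. Every index occurs on the circle,
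so a pair $(i,\sigma)$ can be followed only by
\[
(i,\sigma),\qquad(i+1,+1)\qquad\text{or}\qquad(i+1,-1),
\]
where $d+1$ is read as $1$. Hence there are at most $2d\cdot3^{\ell-1}$ lists.
\end{proof}

Theorems~\ref{thm:lb} and~\ref{thm:ub} imply Theorems~5 and~7 of \cite{vqsgd},
respectively, and this completes the proof of the tradeoff. The remarks below are
not needed for it.

\begin{remark}
The additive logarithm cannot be avoided, since a convex hull with nonempty interior
needs at least $d+1$ points. The optimal number of bits is therefore
$\Theta(d/R^2+\log 2d)$, uniformly over $d\ge1$ and $R\ge\sqrt2$.
\end{remark}

\begin{remark}
The count describes the message: one signed index followed by $\ell-1$ ternary
symbols. Encoding and decoding take $O(d)$ operations, where a floor, a square root
or a random draw counts as one operation. No codebook is stored. For $\ell=1$ the
outputs are the points $\pm2\sqrt d\,\p e_i$, which form the scaled cross-polytope
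of \cite{vqsgd}.
\end{remark}

\begin{remark}
For $1<R<\sqrt2$, use a longer circle and read all of it. Put
$T=\lceil d/(R^2-1)\rceil$ and $n_i=\lfloor Tv_i^2\rfloor+1$, and increase $n_d$ so
that $\sum_in_i=T+d$. Output $\hat v_i=\sigma_i\sqrt{n_i/T}$, where the sign
$\sigma_i$ has mean $v_i\sqrt{T/n_i}$. This estimate is unbiased and has squared norm
$1+d/T\le R^2$. It takes at most $2^d\binom{T+d-1}{d-1}\le2^{T+2d}$ values. So
$\Theta(d)$ bits are necessary and sufficient for each fixed $R>1$.
\end{remark}

\section{Conclusion}

The upper bound of the vqSGD theorem follows from a single explicit estimator. Its
mean is a one-line computation, its norm is constant, and its messages are counted
directly. For $R\ge\sqrt2$, the least value of $\log_2|C|$ under
Condition~\eqref{cond} lies between $0.72\,d/R^2$ and $6.34\,d/R^2+\log_2(2d)$. We
chose the parameters to keep the proof short and have not tried to optimize the
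second constant.

\end{document}
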